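# What Forgetting Can Achieve: Herrnstein Learning with Limited Memory in Games of Common Interest

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrett and Zollman found that forgetting helps reinforcement learners avoid suboptimal languages, sometimes at a cost in precision. We determine the benefit and the cost for Herrnstein learners who remember only their last $m$ successes. The results hold in every finite game in which the players succeed or fail together and no information set is met twice in a play.

For fixed $m$, the long-run success rate has an exact formula, and it tends to the global optimum as $m$ increases. Our main theorem lets memory grow, with $T_m$ plays scheduled at size $m$. Suppose that $T_m$ is not polynomially bounded and that its exponential growth rate $\theta$ avoids finitely many values. Then the success rate converges almost surely, and its possible limits are exactly the optimum and the heights of those peaks of the payoff function that are deeper than $\theta$. Some schedule makes the probability of success on a single play converge almost surely to the optimum if and only if the game has no suboptimal peak. One schedule works for all such games, which include every Lewis signaling game.

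&nbsp;

Learners who keep every past success also keep every accident that once happened to work. Barrett and Zollman (2009) showed by simulation that reinforcement learners in small signaling games are caught less often in inefficient conventions when they discard some experience. They also saw a cost. In their ARP model, where agents choose in proportion to their propensities, the forgetting that freed the agents from bad languages kept them from perfecting good ones. Their paper ends with the suggestion that some kind of forgetting may help wherever suboptimal equilibria threaten.

This leaves two questions. Can forgetting alone, with no other change to Herrnstein's rule, lead to the optimum in every game of common interest? And when can learners have both reliability and precision? We answer both for learners who forget by erasing old successes. Forgetting alone does secure the optimal long-run success rate. Play itself can be made to converge to the optimum almost surely exactly when the payoff function has no suboptimal peak. The partial pooling equilibria of Lewis games are not peaks, so in those games the trade-off can be avoided.

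Section 1 describes the games and their peaks, and Section 2 reviews earlier work. Section 3 treats a memory of fixed size. Section 4 proves the main theorem, on growing memories. Section 5 settles the trade-off.

## 1 Signaling Games and Their Peaks

In a signaling game (Lewis, 1969), nature draws one of $N$ states, each with positive probability. A sender sees the state and chooses a term, and a receiver sees the term and chooses an act. In a *Lewis game* each state has its own act, and the play succeeds when that act is chosen.

We work with a wider class. A *game* is a finite tree with chance moves and any number of players. Each play ends in a success or a failure, and all players learn which. We assume that both are possible, and we delete chance moves of probability zero. Common payoffs in $[0,1]$ can be represented as probabilities of success in a final chance move. We call information sets *urns*, and we require that no urn be used twice in one play. Let $L$ be the largest number of choices that the players make in one play.

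A *profile* $\sigma$ assigns each urn $h$ a distribution $\sigma_h$ over its actions. A play $z$ has probability

$$P_\sigma(z)=c(z)\prod_{(h,a)\in z}\sigma_h(a),$$

where $c(z)>0$ is the product of its chance probabilities. Let $S$ be the set of successful plays, and put

$$U(\sigma)=\sum_{z\in S}P_\sigma(z),\qquad U^*=\max_\sigma U(\sigma).$$

Both $P_\sigma(z)$ and $U(\sigma)$ are affine in each $\sigma_h$ separately.

**Definition 1** *A* peak *of height $u>0$ is a connected component of $\{U\ge u\}$ on which $U$ equals $u$. It is a* trap *if $u<U^*$. The* depth *of a trap is $\log(u/v_0)$, where $v_0$ is the supremum of those $v\le u$ for which the component of $\{U\ge v\}$ containing the trap has a point higher than $u$. Optimal peaks have infinite depth. We write $d$ for the greatest depth of a trap, with $d=0$ if there are no traps.*

**Lemma 1** *There are finitely many peaks, and every trap has depth in $(0,(L-1)\log 2]$. If $\lambda\ge0$ and $U(\sigma)>0$, the component of $\{U\ge e^{-\lambda}U(\sigma)\}$ containing $\sigma$ contains a peak of depth at least $\lambda$.*

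*Proof.* A semialgebraic set has finitely many components, and a polynomial has finitely many critical values (Bochnak et al., 1998). So a peak of height $u$ lies at positive distance from the rest of $\{U\ge u\}$, and its points are local maxima. Its height is therefore a critical value of $U$ on some face of the profile space. This proves finiteness.

The points at a fixed small distance from a trap form a compact set on which $U<u$, so the depth is positive. If $\sigma$ lies in the trap and $\tau$ is optimal, then for $0\le s\le1$,

$$U((1-s)\sigma+s\tau)\ge(1-s)^LU(\sigma)+s^LU(\tau)\ge2^{1-L}u.$$

This gives the upper bound on the depth.

For the last claim, a highest point of the component lies in a peak of height $u\ge U(\sigma)$. This peak is contained in the component. No higher point can be reached from it within $\{U\ge e^{-\lambda}u\}$. □

Many suboptimal equilibria are not traps, because a level path leads from them to higher ground.

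**Proposition 1** *The following games have no traps, whatever the state probabilities.*

1. *Lewis games with any number of terms, including those in which several senders each see the state and the receiver sees all their terms.*
2. *Games with arbitrary success probabilities for state-act pairs, in which a term is relayed from sender to receiver along one or more links, each with at least $N$ terms.*

*Proof.* Each urn in turn can be moved to a pure action without lowering $U$, so every trap contains a pure profile. It suffices to improve any suboptimal pure profile by changes of single urns that never take $U$ below its initial value.

(1) Call a list of the senders' terms a message. The states in which the players succeed use distinct messages. Since the profile is suboptimal, there are a failing state $i$ and a message that serves either no state or a state less probable than $i$. Redirect the senders in state $i$ to that message. Nothing is lost, since $i$ contributed nothing. Then let the receiver answer the message with act $i$.

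(2) Some state $i$ does not get a best act. On each link, choose a term that no other state uses. Working backward from the receiver, reset the urns so that these terms form a route from $i$ to a best act for $i$. The other states are unaffected. After each change, $i$ either keeps its old route or gets a best act. □

Traps can appear when terms are scarce. Take three equiprobable states, two terms, and four acts whose success probabilities in the three states are

$$(0.6,\,0.6,\,0),\quad(0,\,0,\,1),\quad(1,\,0,\,0),\quad(0,\,0.7,\,0.7).$$

Pooling the first two states and using the first two acts is a strict equilibrium, and hence a peak, of height $2.2/3$. The optimum is $2.4/3$.

## 2 Herrnstein Reinforcement Learning

Herrnstein learners draw each action from an urn and, after a success, add a ball of each type drawn (Herrnstein, 1970; Roth and Erev, 1995). With two equiprobable states and two terms, they almost surely learn a signaling system (Argiento et al., 2009). With $N\ge3$ equiprobable states and $N$ terms, they reach partial pooling with positive probability (Hu et al., 2011).

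Several other rules provably reach optimal signaling. They include win-stay/lose-randomize (Barrett and Zollman, 2009), win-stay/lose-inaction (Catteeuw and Manderick, 2014), and the sequential reinforcement of Shearer (2025). Marden et al. (2009) and Pradelski and Young (2012) obtain efficient outcomes in general classes of games with rules built from experiments and payoff benchmarks. We keep Herrnstein's rule and change only what is remembered.

We borrow from two other literatures. Watkins and Buttkewitz (2014) and Lember and Watkins (2020) study populations bred from Pólya urns. They use exchangeability to find a stationary law of product form, and the latter show that it concentrates on the fittest type in large populations. The stationary law in Theorem 1 has the same form and rests on the same idea. A single Pólya urn with finite memory was studied by Alajaji and Fuja (1994).

The notion of depth, and its role in choosing a schedule, come from simulated annealing (Hajek, 1988). So does the use of paths to bound a Dirichlet form (Holley and Stroock, 1988). Those theorems do not apply directly here, since our chain need not be reversible, its state space grows, and learning continues while it grows. The main contribution of this paper is the account of the dynamics in Theorems 2–4.

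## 3 Reinforcement with a Fixed Memory

### 3.1 The Model

A *memory* is a list $x=(z_1,\dots,z_m)\in S^m$ of successful plays, oldest first. Let $n_{ha}(x)$ count the entries in which action $a$ was drawn from urn $h$.

**1. The Updating Rule.** A failure leaves the memory unchanged. After a success, the $k$th entry is erased with probability $\rho_k$ and the new play is appended. Here $\rho_1\ge\dots\ge\rho_m$ is a fixed probability vector.

**2. The Response Rule.** Actions are chosen in proportion to the propensities $\alpha_{ha}+n_{ha}(x)$. The players therefore use the profile

$$\sigma^x_h(a)=\frac{\alpha_{ha}+n_{ha}(x)}{\alpha_h+n_h(x)},$$

where $\alpha_h=\sum_a\alpha_{ha}$ and $n_h=\sum_an_{ha}$.

**3. The Initial Propensities.** The $\alpha_{ha}$ are arbitrary positive numbers, and they are never erased.

The main case is $\rho_1=1$. Each player then remembers only what she herself did in the last $m$ successful plays, and she needs no knowledge of the game or of anyone else's actions. Other choices, such as uniform erasure, describe a shared record of precedents.

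We write $R(x)=U(\sigma^x)$ for the *success probability*. The *success rate* is the fraction of plays so far that have succeeded. By the strong law for bounded martingale differences, the difference between the success rate and the time average of $R$ tends to zero almost surely.

### 3.2 The Long-Run Success Rate

Let $\Pi$ be the law under which the $\sigma_h$ are independent and Dirichlet distributed with parameters $(\alpha_{ha})_a$. Define

$$w_\sigma(x)=\prod_{k=1}^mP_\sigma(z_k),\qquad w(x)=\int w_\sigma(x)\,d\Pi,\qquad Z_m=\sum_{x\in S^m}w(x)=\int U^m\,d\Pi.$$

**Theorem 1** *The stationary law of the memory is $w/Z_m$. From any initial memory, the success rate converges almost surely to*

$$s_m=\frac{\int U^{m+1}\,d\Pi}{\int U^m\,d\Pi}.$$

*The sequence $s_m$ is nondecreasing and tends to $U^*$. If all initial propensities equal 1 and the profile space has dimension $D$, then $s_m\ge U^*(m+1)^{-D/m}$.*

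*Proof.* Reweighting $\Pi$ by $w_\sigma(x)$ gives independent Dirichlet distributions with means $\sigma^x_h$. No urn occurs twice in a play. So, writing $xz$ for $x$ with $z$ appended,

$$w(xz)=w(x)P_{\sigma^x}(z).\tag{1}$$

The weight $w$ does not depend on the order of the entries.

Under $w$, the mass that leaves a memory $y$ through successes is $\sum_zw(yz)$. A success leads to $y$ when the new play is $y_m$, some entry $z$ is erased from some position $k$, and the other entries are $y_1,\dots,y_{m-1}$. By (1), this carries mass $\rho_kw(yz)$. Summing over $k$ and $z$ shows that $w$ is stationary.

The chain is irreducible, since every success is always possible. By the ergodic theorem and (1), the limiting success rate is $\sum_xw(x)R(x)/Z_m=Z_{m+1}/Z_m$. Cauchy–Schwarz gives $Z_m^2\le Z_{m-1}Z_{m+1}$, so $s_m$ is nondecreasing. Hence

$$U^*\ge s_m\ge(s_0\cdots s_{m-1})^{1/m}=Z_m^{1/m},$$

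and the right side tends to $U^*$ because $\Pi$ has full support.

Now suppose that the initial propensities equal 1. An urn with $k$ actions, and counts $n_a$ summing to $n$, contributes to $w(x)$ the factor

$$\binom{n+k-1}{k-1}^{-1}\frac{\prod_an_a!}{n!}\ \ge\ (m+1)^{-(k-1)}\prod_a\tau(a)^{n_a},$$

where $\tau$ is any distribution on its actions. So $w\ge(m+1)^{-D}w_\sigma$ for every $\sigma$. Take $\sigma$ optimal and sum over memories. □

In the Lewis game with $N$ states, $N$ terms and unit initial propensities, the long-run failure rate is thus at most $2N(N-1)\log(m+1)/m$, whatever the state probabilities. A larger finite memory never does worse in the long run. Yet with $N\ge3$ equiprobable states, unlimited memory does worse in expectation than every sufficiently large finite memory.

### 3.3 The Time Needed to Learn

The price of a large memory is delay. For $0<\varepsilon<U^*$, let $t_m(\varepsilon)$ be the expected number of plays until $R>U^*-\varepsilon$, starting from the worst memory.

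**Theorem 2** *If there are no traps, there is a constant $C$ such that, for each $\varepsilon$, $t_m(\varepsilon)\le m^C$ for all large $m$. If there are traps and all have height less than $U^*-\varepsilon$, then*

$$\lim_{m\to\infty}\frac1m\log t_m(\varepsilon)=d.$$

Informally, the memories typical of a profile $\sigma$ have weight at least about $U(\sigma)^m$. Level ground can then be crossed in polynomial time, while a descent by a factor $e^{-\lambda}$ takes about $e^{\lambda m}$ plays. The next three lemmas make this precise, in a form that we will also use for growing memories.

We write $A\lesssim B$ if $A\le m^CB$ for all $m\ge2$. The constant $C$ may depend on the game, the initial propensities and the parameter $\lambda$ below. Let $M(x)$ be the number of distinct orderings of $x$. Up to order, there are at most $(m+1)^{|S|}\lesssim1$ memories.

**Lemma 2** *Uniformly over memories $x\in S^m$, profiles $\sigma$, successful or unsuccessful plays $z$, and $r>0$,*

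$$P_{\sigma^x}(z)\gtrsim1,\tag{2}$$

$$w_\sigma(x)\lesssim w(x)\lesssim w_{\sigma^x}(x),\tag{3}$$

$$M(x)w_\sigma(x)\le U(\sigma)^m,\tag{4}$$

$$w\{x\in S^m:R(x)\le r\}\lesssim r^m.\tag{5}$$

*Proof.* The response rule gives (2).

For the first part of (3), consider the profiles $\sigma'=(1-1/m)\sigma+\tau/m$, where $\tau$ ranges over a fixed small neighborhood of the uniform profile. They fill a volume of order $m^{-D}$, and their coordinates are at least a constant times $1/m$. So they have $\Pi$-measure $\gtrsim1$. Each satisfies $w_{\sigma'}(x)\ge(1-1/m)^{Lm}w_\sigma(x)\ge4^{-L}w_\sigma(x)$.

For the second part, $w_\sigma(x)$ is maximized by the frequencies $n_{ha}/n_h$ at the urns with $n_h>0$. There we have $\sigma^x_h(a)\ge(n_{ha}/n_h)(1+\alpha_h/n_h)^{-1}$. Hence $w_\sigma(x)\le e^{\sum_h\alpha_h}w_{\sigma^x}(x)$, and we integrate over $\sigma$.

The left side of (4) is one term in the multinomial expansion of the right side. Finally, (3) and (4) give $M(x)w(x)\lesssim R(x)^m$. Summing over memories up to order gives (5). □

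When $U(\sigma)>0$, let $\nu_\sigma(z)=P_\sigma(z)/U(\sigma)$ for $z\in S$. Then $\nu_\sigma^m=w_\sigma/U(\sigma)^m$ is the law of $m$ independent successes under $\sigma$. We write $E_\sigma$ and $\operatorname{Var}_\sigma$ for mean and variance under this law. Let $X_t$ be the memory after $t$ plays.

**Lemma 3** *Let $\lambda\ge0$, and choose one profile $\sigma_i$ in each peak of depth at least $\lambda$. There is a constant $C$ with the following property for all $m\ge2$. If sets $G_0,G_1,\ldots\subseteq S^m$ satisfy $\nu_{\sigma_i}^m(G_t)\ge1/2$ for all $i$ and $t$, then from any initial memory,*

$$\Pr\left(X_t\in G_t\text{ for some }t\le m^Ce^{\lambda m}\right)\ge\tfrac12.$$

*Proof.* Let $Q$ be the transition matrix. For a function $f$ on $S^m$, put

$$\|f\|^2=\sum_xw(x)f(x)^2,\qquad\mathcal E(f)=\sum_{x,y}w(x)Q(x,y)\big(f(x)-f(y)\big)^2.$$

*Step 1: variation at one profile.* We show that whenever $U(\sigma)>0$,

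$$U(\sigma)^m\operatorname{Var}_\sigma f\lesssim\mathcal E(f).\tag{6}$$

Let $x^{k,z}$ be $x$ with its $k$th entry replaced by $z$. The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) says that

$$\operatorname{Var}_\sigma f\le\tfrac12\sum_{x,k,z}\nu_\sigma^m(x)\nu_\sigma(z)\big(f(x)-f(x^{k,z})\big)^2.$$

Since $\nu_\sigma^m(x)\nu_\sigma(z)=\nu_\sigma^m(x^{k,z})\nu_\sigma(z_k)$, it follows from (3) that

$$U(\sigma)^m\operatorname{Var}_\sigma f\lesssim\sum_{x,k,z}\min\{w(x),w(x^{k,z})\}\big(f(x)-f(x^{k,z})\big)^2.$$

The chain can pass from $x$ to $x^{k,z}$ in $m$ moves. The entries of $x^{k,z}$ occur as successes in order, and the oldest entry is erased each time. Every memory on this path is a cyclic rotation of $x$ or of $x^{k,z}$, so it has the same weight as one of them. Every move has probability $\gtrsim1$, by (2) and because $\rho_1\ge1/m$.

A given move occurs at most $m^2|S|^2$ times among all these paths. Indeed, its position in the path, together with $k$, $z_k$ and $z$, determines $x$. Applying Cauchy–Schwarz along each path proves (6).

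*Step 2: comparison between profiles.* Suppose that $f$ vanishes on one of the sets $G_t$. We show that

$$\|f\|^2\lesssim e^{\lambda m}\mathcal E(f).\tag{7}$$

By (3), $\|f\|^2\lesssim\sum_\sigma U(\sigma)^mE_\sigma f^2$, where the sum runs over the $\lesssim1$ distinct profiles of the form $\sigma^x$. Fix one such $\sigma$. Let $K$ be the component of $\{U\ge e^{-\lambda}U(\sigma)\}$ that contains it. By Lemma 1, $K$ contains some $\sigma_i$. By (2), $U\gtrsim1$ on $K$.

Cover the profile space by a grid of closed cubes of side $m^{-C'}$. If $C'$ is large, any $\tau,\tau'\in K$ in the same or touching cubes have $\nu_\tau$ and $\nu_{\tau'}$ within $1/(2m)$ in total variation. Then $\nu_\tau^m$ and $\nu_{\tau'}^m$ are within $1/2$. Since $K$ is connected, there is a sequence $\sigma=\tau_0,\dots,\tau_\ell=\sigma_i$ in $K$, with $\ell\lesssim1$, whose consecutive members lie in the same or touching cubes.

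For consecutive members $\tau,\tau'$, the measure $\min(\nu_\tau^m,\nu_{\tau'}^m)$ has mass at least $1/2$. Integrate against it the inequality

$$(E_\tau f-E_{\tau'}f)^2\le2(f-E_\tau f)^2+2(f-E_{\tau'}f)^2.$$

This gives $(E_\tau f-E_{\tau'}f)^2\le4(\operatorname{Var}_\tau f+\operatorname{Var}_{\tau'}f)$. Also $(E_{\sigma_i}f)^2\le2\operatorname{Var}_{\sigma_i}f$, because $f$ vanishes with probability at least $1/2$ under $\nu^m_{\sigma_i}$. Summing along the sequence and using (6),

$$E_\sigma f^2\lesssim\max_j\operatorname{Var}_{\tau_j}f\lesssim e^{\lambda m}U(\sigma)^{-m}\mathcal E(f).$$

This proves (7).

*Step 3: decay.* Put

$$f_t(x)=\Pr(X_t=x,\text{ and }X_s\notin G_s\text{ for all }s\le t)/w(x).$$

The matrix $Q^*(y,x)=w(x)Q(x,y)/w(y)$ is stochastic by Theorem 1, and $0\le f_{t+1}\le Q^*f_t$. Failure is always possible, so $Q^*(y,y)=Q(y,y)\gtrsim1$ by (2). For any $f$,

$$\begin{aligned}\|f\|^2-\|Q^*f\|^2&=\tfrac12\sum_{y,x,x'}w(y)Q^*(y,x)Q^*(y,x')\big(f(x)-f(x')\big)^2\\&\ge\sum_{y,x}w(y)Q^*(y,y)Q^*(y,x)\big(f(x)-f(y)\big)^2\ \gtrsim\ \mathcal E(f).\end{aligned}$$

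Since $f_t$ vanishes on $G_t$, (7) yields $\|f_{t+1}\|^2\le(1-m^{-C''}e^{-\lambda m})\|f_t\|^2$ for some constant $C''$. By (3), applied to the uniform profile, $\|f_0\|^2\le1/w(X_0)\le e^{O(m)}$. The probability of having avoided the sets through time $t$ is $\sum_xw(x)f_t(x)$, which is at most $\|f_t\|$ because $Z_m\le1$. The lemma follows. □

One play can change a nearly empty urn a great deal, so the profile need not move in small steps. The next lemma shows that it still cannot jump across a valley except at a memory of small weight.

**Lemma 4** *There is a constant $C_0$ for which the following holds. Given $0<v\le1$, call a memory $x$ of length $m\ge2$* high *if $M(x)w(x)>m^{C_0}v^m$.*

1. *The memories in $S^m$ that are not high have total weight $\lesssim v^m$.*
2. *Suppose that $x'$ arises from $x$ by appending a success, with or without erasing one entry. If both are high, then $\sigma^x$ and $\sigma^{x'}$ lie in the same component of $\{U\ge v\}$.*
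3. *Suppose that $U(\sigma_0)>v$ and that $x$ has law $\nu^m_{\sigma_0}$. With probability tending to 1 as $m\to\infty$, $x$ is high and $\sigma^x$ lies in the same component of $\{U\ge v\}$ as $\sigma_0$.*

*Proof.* The first claim follows by summing over memories up to order.

For a memory $y$ of length $|y|$, let

$$K(y)=\{\sigma:M(y)w_\sigma(y)\ge v^{|y|}\}.$$

This set is convex, because $\log w_\sigma(y)$ is concave in $\sigma$. By (4), it lies within $\{U\ge v\}$.

We have $M(x')\ge M(x)/m$. By (2) and (3), $w_{\sigma^x}(x')\gtrsim w_{\sigma^x}(x)\gtrsim w(x)$. So if $C_0$ is large and $x$ is high, then $\sigma^x$ belongs to both $K(x)$ and $K(x')$. If $x'$ is also high, then $\sigma^{x'}\in K(x')$. This proves the second claim.

Under $\nu_{\sigma_0}^m$, the event $\sigma_0\notin K(x)$ has probability $\lesssim(v/U(\sigma_0))^m$, again by summing over memories up to order. By (3) and the first claim, so does the event that $x$ is not high. Outside these events, $K(x)$ contains both $\sigma_0$ and $\sigma^x$. □

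*Proof of Theorem 2.* Take $\lambda=0$ if there are no traps, and any $\lambda>d$ otherwise. All peaks of depth at least $\lambda$ are then optimal. By (3) and (5), the sets $G_t=\{R>U^*-\varepsilon\}$ satisfy the hypothesis of Lemma 3 for large $m$. Applying the lemma repeatedly gives $t_m(\varepsilon)\le2m^Ce^{\lambda m}$.

For the lower bound, let $\sigma_0$ lie in a trap of depth $d$ and height $u$, and fix $v\in(ue^{-d},u)$. Start from the law $\nu^m_{\sigma_0}\lesssim w/u^m$. Since $w$ is stationary, the same bound holds at all later times. So the probability of meeting a memory that is not high within $t$ plays is $\lesssim(t+1)(v/u)^m$.

By Lemma 4, apart from an event whose probability tends to zero, the profile stays until then in the component of $\{U\ge v\}$ that contains the trap. On that component $U\le u$. Hence $\liminf m^{-1}\log t_m(\varepsilon)\ge\log(u/v)$. Let $v$ decrease to $ue^{-d}$. □

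## 4 Reinforcement with a Growing Memory

### 4.1 The Model

A *schedule* is a sequence $T_1,T_2,\dots$ of nonnegative integers. The players begin with an empty memory and record their first success. *Stage $m$* starts when the memory reaches size $m$. Its first $T_m$ plays follow the rule of Section 3, with erasure probabilities that may depend on $m$. Play then continues until the next success, which is appended without any erasure.

The schedule $T_m=0$ is Herrnstein learning. Larger values of $T_m$ mean more forgetting. We measure the amount by

$$\theta=\limsup_{m\to\infty}\frac{\log(1+T_m)}m\in[0,\infty].$$

**Definition 2** *A schedule* retains *a peak if the peak is optimal or its depth exceeds $\theta$.*

### 4.2 The Possible Outcomes

**Theorem 3** *Suppose that $T_m$ is not bounded by any polynomial in $m$, and that $\theta$ is not the depth of a trap. Then the success rate converges almost surely to the height of a retained peak. Each such height is the limit with positive probability. If $\theta=0$, the success probability converges almost surely to the same limit.*

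The first hypothesis is automatic when $\theta>0$, and the second is automatic when $\theta=0$. The first cannot simply be dropped, since Herrnstein learners can end in partial pooling in games without traps.

The proof has two parts. Learners who start with a memory typical of a retained peak probably stay near its height forever. And infinitely many stages are long enough to bring any memory to one with a good chance of doing so.

The difficulty in the first part is that enlarging the memory does not preserve the stationary law. It multiplies densities relative to $w$ by $1/R(x)$, and these factors accumulate. We control them by discarding a small set of runs at each stage.

For $0<\eta<u$, let $A(u,\eta)$ be the event that all limit points of the success rate lie in $[u-\eta,u]$. When $\theta=0$, we require this of the success probability as well. Let $X_{m,t}$, for $0\le t\le T_m$, be the memory after $t$ plays of stage $m$.

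**Lemma 5** *Fix any schedule, a profile $\sigma_0$ in a retained peak of height $u$, and $\eta\in(0,u)$. Start the process at position $(m_0,t_0)$ with a memory of law $\nu_{\sigma_0}^{m_0}$. Then the probability of $A(u,\eta)$ tends to 1 as $m_0\to\infty$, uniformly in $t_0\le T_{m_0}$.*

*Proof.* Choose $u'\in(u-\eta,u)$. If the peak is a trap, of depth $\delta>\theta$, take $u'$ close enough to $u$ that we can also choose $v>ue^{-\delta}$ with $\log(u'/v)>\theta$.

*Step 1: a bound on the law of the memory.* Let $C_1$ be an exponent that works in (3) and (5). For $m\ge m_0$, define $u_m$ and $r_m$ by

$$u_{m_0}=u\,m_0^{-C_1/m_0},\qquad r_m=u_m\,m^{-(C_1+2)/m},\qquad(u_{m+1})^{m+1}=(u_m)^m\,r_m.$$

Then

$$\log\frac{u_m}{u_{m+1}}=\frac{(C_1+2)\log m}{m(m+1)}.$$

These terms are summable. So when $m_0$ is large, $u_m\ge u'$ for all $m\ge m_0$.

Discard a run at the end of stage $m$ if $R(X_{m,T_m})\le r_m$. We claim that at every position from the start onward,

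$$\Pr(X_{m,t}=x,\text{ and the run was not discarded in an earlier stage})\le\frac{w(x)}{(u_m)^m}.\tag{8}$$

This holds at the start by (3). It is preserved within a stage because $w$ is stationary. By (1), the step between stages takes $x$ to $xz$ with probability $w(xz)/(w(x)R(x))$. For runs that are kept, the mass arriving at $xz$ is therefore at most $w(xz)/((u_m)^mr_m)$. This is (8) for stage $m+1$.

By (5) and (8), the probability of being first discarded in stage $m$ is at most $m^{C_1}(r_m/u_m)^m=m^{-2}$. So the probability of ever being discarded tends to zero as $m_0\to\infty$.

*Step 2: the upper bound.* If the peak is optimal, then $R\le u$ always. Otherwise, apply Lemma 4 with the chosen $v$. By (8), the probability that a kept run ever meets a memory that is not high is at most

$$\sum_{m\ge m_0}(T_m+1)\,m^C(v/u')^m.$$

The series converges because $\log(u'/v)>\theta$, so this probability tends to zero. With probability tending to 1, the profile therefore stays forever in the component of $\{U\ge v\}$ that contains the trap. There $R\le u$.

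*Step 3: the lower bound.* Let $B_m=\{x\in S^m:R(x)\le u-\eta\}$. By (5),

$$\frac{w(B_m)}{(u_m)^m}\le\beta_m:=m^{C_1}\left(\frac{u-\eta}{u'}\right)^m,$$

and $\beta_m$ decays exponentially. If $\theta=0$, then $\sum_m(T_m+1)\beta_m<\infty$. By (8) and Borel–Cantelli, almost every kept run has $R>u-\eta$ from some point on.

For general $\theta$ we use the maximal ergodic inequality. It says that, for a stationary process, the probability that some initial segment spends a fraction greater than $a$ of its time in a set is at most the probability of that set divided by $a$. Apply it to the stationary chain on $S^m$, with the set $B_m$ and $a=1/m$, and transfer the bound by (8).

For $m>m_0$, the probability that a run is kept and spends a fraction greater than $1/m$ of some initial segment of $X_{m,0},\dots,X_{m,T_m}$ in $B_m$ is then at most $m\beta_m$. The remaining plays of the stage all use $X_{m,T_m}$. The probability that the run is kept and this memory lies in $B_m$ is at most $\beta_m$.

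Both bounds are summable. So on almost every kept run, the plays with $R\le u-\eta$ have density zero. Together with Step 2, this places all limit points of the time average of $R$, and hence of the success rate, in $[u-\eta,u]$. None of the bounds depends on $t_0$. □

*Proof of Theorem 3.* If $\theta=0$, put $\lambda=0$. Otherwise, choose $\lambda\in(0,\theta)$ greater than the depth of every trap that is not retained. This is possible because there are finitely many traps and none has depth $\theta$. In both cases, the peaks of depth at least $\lambda$ are exactly the retained peaks. Choose a profile $\sigma_i$ in each. With $C$ as in Lemma 3, we have $T_m\ge m^Ce^{\lambda m}$ for infinitely many $m$.

Fix a small $\eta>0$, and let $A$ be the union of the events $A(u,\eta)$ over the retained heights $u$. This event is unaffected by any finite number of plays. By the Markov property, its conditional probability at position $(m,t)$ is therefore a function $g_{m,t}$ of the current memory.

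By Lemma 5, $E_{\sigma_i}g_{m,t}\ge3/4$ for all large $m$, all $i$, and all $t\le T_m$. So the sets $G_t=\{g_{m,t}\ge1/2\}$ satisfy $\nu^m_{\sigma_i}(G_t)\ge1/2$. Put $G_t=S^m$ for $t>T_m$. Lemma 3 and the strong Markov property now give

$$\min_xg_{m,0}(x)\ge\tfrac14\quad\text{for infinitely many }m.$$

By Lévy's zero-one law, $g_{m,0}(X_{m,0})$ converges almost surely to the indicator of $A$. Hence $\Pr(A)=1$. Let $\eta$ tend to zero along a sequence. Since there are finitely many heights, both convergence claims follow.

Finally, every $x\in S^m$ has positive probability of being $X_{m,0}$. All earlier scheduled plays may fail, and the appended successes may be the entries of $x$. Lemma 5 therefore gives $\Pr(A(u,\eta))>0$ for every retained height $u$. Take $\eta$ smaller than the gaps between distinct heights. □

**Corollary 1** *If $\theta>d$, the success rate converges almost surely to $U^*$. If $\theta<d$, then with positive probability its upper limit is less than $U^*$. In particular, $T_m=m!$ gives the optimal success rate in every game. Any schedule with $\theta>(L-1)\log2$ does so in every game with at most $L$ choices per play, and for $L\ge2$ this constant cannot be lowered.*

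*Proof.* The positive claims follow from Theorem 3 and Lemma 1. The claim for $\theta<d$ follows from the last paragraph of the preceding proof, where $\Pr(A(u,\eta))>0$ was shown for any schedule.

For sharpness, let $L$ players each choose 0 or 1 simultaneously. They succeed surely if all choose 1, with probability $a<1$ if all choose 0, and never otherwise. If $s$ is their average probability of choosing 1, the inequality of arithmetic and geometric means gives $U\le s^L+a(1-s)^L$. For $a$ near 1, this bound is less than $a$ on $(0,1/2]$, and it equals $(1+a)2^{-L}$ at $s=1/2$. So the all-zero profile is a trap of depth at least $\log(2^La/(1+a))$. This tends to $(L-1)\log2$ as $a\to1$. □

Thus $T_m=3^m$ gives the optimal success rate in every game with one sender and one receiver, whatever the numbers of states, terms and acts, and whatever the success probabilities. Table 1 summarizes four schedules.

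| $T_m$ | Memory after $n$ plays | Long-run behavior |
|---|---|---|
| $0$ | every success | partial pooling can persist |
| $\lfloor e^{\sqrt m}\rfloor$ | $\sim(\log n)^2$ | the success probability tends to the height of a peak |
| $\lfloor e^{\theta m}\rfloor$, with $\theta>0$ not a depth | $\sim(\log n)/\theta$ | the success rate tends to the height of a peak deeper than $\theta$ |
| $m!$ | $\sim\log n/\log\log n$ | the success rate tends to $U^*$ |

Table 1: The effect of increasing amounts of forgetting

## 5 Reliability and Precision

An optimal success rate is compatible with occasional lapses that never stop. We now ask when the success probability itself can be made to converge to $U^*$.

**Theorem 4** *The following are equivalent.*

1. *Under some schedule, the success probability converges almost surely to $U^*$.*
2. *It does so under the schedule $T_m=\lfloor e^{\sqrt m}\rfloor$.*
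3. *The game has no traps.*

Informally, escaping a trap requires stages of exponential length. Stages that long also leave time for a run of inferior successes to occupy a fixed fraction of the memory.

*Proof.* Theorem 3 shows that (3) implies (2), and (2) plainly implies (1). Suppose, then, that there is a trap of height $u$, and fix any schedule. If $\theta=0$, then $\theta<d$, and Corollary 1 rules out almost sure convergence to $U^*$. So assume that $\theta>0$, and fix $\gamma\in(0,\theta)$.

Call an action *useful* if it occurs in some successful play. Urns with no useful action do not affect $U$, and we ignore them. Let $H$ be the number of remaining urns. Shifting probability from useless to useful actions cannot lower $U$. So the trap contains a profile $\sigma_0$ that uses only useful actions.

Let $\delta>0$ be small. Say that a *lapse* occurs when every $z\in S$ appears at least $k=\lceil\delta m\rceil$ times in the memory. For large $m$, every useful action then has probability at least $\delta/2$. Each $\sigma^x_h$ is thus a mixture that gives weight $\delta/2$ to $(\sigma_0)_h$. Since $U$ is affine in each urn, during a lapse

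$$R\le U^*-(\delta/2)^H(U^*-u).\tag{9}$$

Consider a block of $|S|k\le m/2$ scheduled plays. A lapse results if the block consists of $k$ copies of each success, in a fixed order, and none of these new entries is erased during the block.

Given that the block has gone this way so far, the $j$th copy of a success has probability at least a constant times $(j/m)^L$, since $j-1$ copies are already in the memory. Each erasure spares the new entries with probability at least $1/2$, since $\rho_1\ge\dots\ge\rho_m$. So from any memory, the block produces a lapse with probability at least

$$\left(\prod_{j=1}^kc\,(j/m)^L\right)^{|S|}\ge\left(c\,(\delta/e)^L\right)^{|S|k},$$

where $c>0$ depends only on the game and the initial propensities. Since $\delta\log(1/\delta)\to0$, we can fix $\delta$ so that this is at least $e^{-\gamma m}$ for all large $m$.

Infinitely many stages have $T_m\ge me^{\gamma m}$. Each of these contains at least $e^{\gamma m}$ disjoint blocks, so it contains a lapse with conditional probability at least $1-1/e$. Hence (9) almost surely holds infinitely often, and the success probability does not converge to $U^*$. □

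By Proposition 1, the one schedule in Theorem 4 yields optimal communication in all Lewis games, and in all relayed signaling games with at least $N$ terms on each link.

In the Lewis game with $N\ge2$ states and $N$ terms, the players also settle on a single language. The optimal profiles are the finitely many signaling systems. Since the initial propensities are positive, approaching this set requires the count $n_h$ of every urn to tend to infinity. The change in the profile at each play then tends to zero, so the profile converges to one signaling system.

## 6 Conclusion

For games in which the players succeed or fail together, Barrett and Zollman's closing suggestion is correct. Erasing old successes is enough to give Herrnstein learners the globally optimal success rate. They need no punishment, no reference point, and no change in the response rule. The amount of forgetting determines which conventions survive: those deeper than $\theta$ can last, and shallower ones are abandoned.

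The trade-off between reliability and precision depends on the game. If there is a trap, every schedule either risks permanent inefficiency or produces lapses forever. If there is none, a memory of about $(\log n)^2$ successes after $n$ plays avoids both.

The analysis has limits. It requires all players to erase the same play, as they automatically do when the oldest goes first. It does not cover independent erasure by each player, or the geometric discounting of the ARP model. Theorem 3 leaves open the finitely many critical values of $\theta$, and the polynomial in Theorem 2 has a degree that depends on the game and the initial propensities.
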